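# qNBO Revisited: One Potential Inequality for Both Subroutines

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for bilevel optimization must approximate a lower-level solution and an inverse Hessian-vector product. The qNBO method of Fang, Liu, Yao, Yu and Zhang uses BFGS updates for both tasks, and their main theorem gives the rate $\mathcal O(\ln K/K)$. We give a short, self-contained proof of this bound, with the same constants. One elementary potential inequality controls both subroutines, and no convergence theorem for BFGS is quoted. The original argument selects the best iterate of the second subroutine. The secant equation lets us also treat the last iterate, which is the one the algorithm returns, and for it we obtain the dimension-free rate $\mathcal O(1/K)$. The printed theorem needs a correctly normalized warm-up radius and, for the last iterate, a condition on the inner stepsizes. Two examples show that it fails without these repairs.

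## 1 Introduction

Bilevel optimization (BLO) describes learning tasks in which one problem is nested inside another, such as hyperparameter tuning and meta-learning. We consider

$$\min_{x\in\mathbb R^m}\ \Phi(x):=F(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^n}f(x,y).\tag{1}$$

The upper-level (UL) objective $F$ may be nonconvex, and the lower-level (LL) objective $f$ is strongly convex in $y$. Implicit differentiation gives the hypergradient $\nabla\Phi(x)=\bar\nabla F(x,y^*(x))$, where

$$\bar\nabla F=\nabla_xF-[\nabla^2_{xy}f]^T[\nabla^2_{yy}f]^{-1}\nabla_yF.\tag{2}$$

Evaluating it requires **(C1)** solving the LL problem and **(C2)** applying the inverse Hessian to $\nabla_yF$.

The qNBO method (Fang et al., 2025) handles (C1) by BFGS steps and (C2) by a second run of BFGS updates. Its analysis treats the two separately. For (C1), it quotes the superlinear convergence theorem of Jin & Mokhtari (2023), which rests on a Frobenius-norm potential. For (C2), it uses a log-determinant potential and lemmas of Rodomanov & Nesterov (2021; 2022). That potential is recentered after every update, and the resulting drift terms are taken to be negligible rather than bounded (Fang et al., 2025, Lemma D.22).

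This leads to the question: *Can one elementary estimate control both subroutines and give a complete proof of the rate of qNBO?*

### 1.1 Main contributions

It can, provided the reference matrix is kept fixed during each subroutine.

- We prove the main theorem of Fang et al. (2025, Theorem 3.7), with the necessary repairs described in Remark 3.7. A single inequality (Lemma A.1) gives both the superlinear rate for (C1) and the error bound for (C2). No drift terms arise, and the outer loop needs no unrolled recursion.
- We show that the subroutine for (C2) is a perturbed linear contraction (Lemma A.2). This covers its last iterate and removes the factor $n\kappa\ln K$ from the last term of the bound.
- We recover their theorem for quadratic $f$ as well.

### 1.2 Additional related work

**Quasi-Newton methods.** The trace and log-determinant potential, and its normalization by the Hessian at the solution, are due to Byrd & Nocedal (1989). Lemma A.1 is a quantitative form of their argument. Related estimates for BFGS with line search appear in Rodomanov (2024) and Jin et al. (2024). The rate in Lemma A.3 is that of Jin & Mokhtari (2023), and the use of the AM–GM inequality follows them and Rodomanov & Nesterov (2022). Our LL estimate for quadratics specializes the proof of Rodomanov & Nesterov (2021, Theorem 4.2).

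**Hypergradient approximation methods.** SHINE (Ramzi et al., 2022) reuses the LL quasi-Newton matrix in the hypergradient. Dong et al. (2025; 2026) use inexact Newton directions instead. The Lipschitz estimates for (2) go back to Ghadimi & Wang (2018). Keeping the squared step length in the descent inequality is a standard device (Li et al., 2021; Chen et al., 2021).

## 2 The qNBO framework

Given a pair $(s,g)$, the BFGS update of an inverse Hessian approximation $H\succ0$ is

$$H_+=V^THV+\frac{ss^T}{g^Ts},\qquad V=I-\frac{gs^T}{g^Ts}.\tag{3}$$

It satisfies the secant equation $H_+g=s$, and it is skipped when $s=0$. Write

$$y_k^*=y^*(x_k),\quad A_k=\nabla^2_{yy}f(x_k,y_k^*),\quad \hat A_k=\nabla^2_{yy}f(x_k,y_{k+1}),\quad d_k=\nabla_yF(x_k,y_{k+1}).$$

Iteration $k$ of qNBO (BFGS) has three parts.

**Part 1 (subroutine $\mathcal A$).** Starting from $y_k$, take $P\ge0$ gradient steps of size $\beta$ on $f(x_k,\cdot)$ to reach $y_{k,0}$. Then take $T\ge1$ steps
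$$y_{k,t+1}=y_{k,t}-H_t\nabla_yf(x_k,y_{k,t}),$$
starting from $H_0$ and applying (3) to the differences $(s_t,g_t)$ of successive iterates and gradients. Set $y_{k+1}=y_{k,T}$.

**Part 2 (subroutine $\mathcal B$).** If $Q_k=1$, set $u_{k+1}=H_Td_k$. Otherwise restart from $H_0$. For $0\le i<Q_k$ and stepsizes $\zeta_i>0$, which may depend on $k$, form
$$u_{k,i}=H_id_k,\qquad \tilde s_i=\zeta_iu_{k,i},\qquad \tilde g_i=\nabla_yf(x_k,y_{k+1}+\tilde s_i)-\nabla_yf(x_k,y_{k+1}),$$
and apply (3) to $(\tilde s_i,\tilde g_i)$. We call $\tilde s_i$ a *probe*.

The algorithm returns the *last iterate*, $u_{k+1}=u_{k,Q_k-1}$. The original proofs instead take $u_{k+1}$ to be the *best iterate*, the $u_{k,i}$ closest to $\hat A_k^{-1}d_k$ (Fang et al., 2025, Lemmas D.18 and D.23). We treat both.

**Part 3.** Set $x_{k+1}=x_k-\alpha v_k$, where
$$v_k=\nabla_xF(x_k,y_{k+1})-[\nabla^2_{xy}f(x_k,y_{k+1})]^Tu_{k+1}.$$

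## 3 Theoretical analysis

### 3.1 Assumptions

**Assumption 3.1.** The gradients $\nabla_xF$ and $\nabla_yF$ are Lipschitz in $y$ with constants $L_{F_x}$ and $L_{F_y}$, and $\|\nabla_yF\|\le C_{F_y}$.

**Assumption 3.2.** The function $f$ is $C^2$, with $0\prec\mu I\preceq\nabla^2_{yy}f\preceq LI$ and $\|\nabla^2_{xy}f\|\le M_{f_{xy}}$. The matrices $\nabla^2_{yy}f$ and $\nabla^2_{xy}f$ are Lipschitz in $y$ with constants $L_{f_{yy}}$ and $L_{f_{xy}}$.

**Assumption 3.3.** The gap $\Delta:=\Phi(x_0)-\inf\Phi$ is finite, and $\nabla\Phi$ is $L_\Phi$-Lipschitz.

Fang et al. also list Lipschitz conditions in $x$. These serve only to supply $L_\Phi$, which follows from (2) by the product rule once $\nabla_xF$ is Lipschitz in $x$ as well. As is implicit in their analysis, the BFGS steps in Part 1 have unit stepsize and $0<\beta\le2/(L+\mu)$.

### 3.2 Convergence results

Put $\kappa=L/\mu$, $L_y=M_{f_{xy}}/\mu$, $M=L_{f_{yy}}/\mu^{3/2}$ and $\|s\|_A=(s^TAs)^{1/2}$. Each theorem specifies two numbers $\theta$ and $c$. For $\alpha,\varepsilon>0$, define

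$$\omega=6L_y^2c\Big(1+\frac1\varepsilon\Big)\theta,\qquad \tau=(1+\varepsilon)\theta+\omega\alpha^2,\qquad \delta_0=3c\theta\|y_0-y_0^*\|^2.\tag{4}$$

These are the constants of Fang et al., and their parameter condition is

$$\tau<1,\qquad \alpha L_\Phi+\frac{\omega\alpha^2}{1-\tau}\Big(\frac12+\alpha L_\Phi\Big)\le\frac14.\tag{5}$$

In both theorems $\theta\to0$ as $T\to\infty$, so (5) holds for large $T$ and small $\alpha$. We begin with a quadratic LL objective.

**Theorem 3.4 (quadratic case).** *Let $f(x,y)=\frac12y^TAy-y^Tx$ with $\mu I\preceq A\preceq LI$, and let Assumptions 3.1 and 3.3 hold. Take $Q_k=k+1$, $H_0=I/L$, $M_{f_{xy}}=1$, and*
$$t_b=4n\ln\kappa,\qquad \theta=4\kappa^3(t_b/T)^T,\qquad c=L_{F_x}^2+2L_{F_y}^2/\mu^2.$$
*Under (5), for either output rule and every $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac{4\Delta}{\alpha K}+\frac{3\delta_0}{K(1-\tau)}+\frac{18nLC_{F_y}^2\ln K}{\mu^3K}.\tag{6}$$

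*Remark 3.5.* The original statement prints $H_0=LI$. The intended matrix is $I/L$, as in Fang et al. (2025, Lemma D.14).

For general $f$, the bound depends on the total length of the probes. Let $\bar\xi\ge1$ satisfy the following inequality in every call of $\mathcal B$, and define $\tilde\xi$ as Fang et al. do:

$$M\sum_{i<Q_k}\|\tilde s_i\|_{\hat A_k}\le\ln\bar\xi,\qquad \tilde\xi=\frac1{2(\bar\xi^2+\bar\xi)}\le\frac14.\tag{7}$$

**Theorem 3.6 (general case).** *Let Assumptions 3.1–3.3 hold, and take $Q_k=k+1$. Suppose that for all $k<K$,*

$$M\|y_{k,0}-y_k^*\|_{A_k}\le\frac1{50},\qquad \big\|A_k^{-1/2}(H_0^{-1}-A_k)A_k^{-1/2}\big\|_F\le\frac17.\tag{8}$$

*Let (5) hold with*
$$\theta=\kappa T^{-T}(1-\beta\mu)^P,\qquad c=L_{F_x}^2+\frac{L_{f_{xy}}^2C_{F_y}^2}{\mu^2}+\frac{4M_{f_{xy}}^2L_{F_y}^2}{\mu^2}+\frac{4M_{f_{xy}}^2C_{F_y}^2L_{f_{yy}}^2}{\mu^4}.$$
*Assume that either*

- *(a) $\mathcal B$ returns its best iterate, with arbitrary stepsizes; or*
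- *(b) $\mathcal B$ returns its last iterate, $\bar\xi\le2$, and $\zeta_0\ge\zeta_1\ge\cdots$ in each call.*

*Then*

$$\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac{4\Delta}{\alpha K}+\frac{3\delta_0}{K(1-\tau)}+\frac{18nLM_{f_{xy}}^2C_{F_y}^2\ln K}{\mu^3\tilde\xi K}.\tag{9}$$

*In case (b), moreover,*

$$\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac1K\Big(\frac{2\Delta}{\alpha}+\frac{2\delta_0}{1-\tau}+280L_y^2C_{F_y}^2\Big).\tag{10}$$

*Remark 3.7 (relation to the printed theorem).* The bound (9), condition (5) and the condition on $H_0$ are exactly those of Fang et al. Two points require repair.

1. *Warm-up.* The printed condition is $(1-\beta\mu)^P\|y_k-y_k^*\|\le1/(300\sqrt\mu)$. It is not invariant under rescaling of $f$, and the theorem is false under it (Section 4.1). Its only role is to place $y_{k,0}$ in the local convergence region of Jin & Mokhtari. For Lipschitz Hessians, that region is measured by $M\|\cdot\|_{A_k}$, as in (8).

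   The radius $1/(50M\sqrt L)$ implies our condition, and so does the printed radius when $M\sqrt\kappa\le6$. The original proof quotes the region as $\|y_{k,0}-y_k^*\|_{A_k}\le1/300$, which is the form for self-concordant functions. Remark A.4 covers that setting too.

2. *Output rule.* Case (a) is the setting of the original proof, without its requirement that the probes be small. Case (b) concerns the algorithm as it is run. The restriction $\bar\xi\le2$ is a hypothesis of the lemma that introduces $\tilde\xi$ (Fang et al., 2025, Lemma D.11). For the last iterate, this restriction alone is not enough (Section 4.2). Nonincreasing stepsizes, including constant ones, close the gap.

Both theorems are proved in Appendix A.

**Discussion on convergence rate and complexity.** Case (b) can be arranged in advance: any nonincreasing stepsizes with $3L_{f_{yy}}C_{F_y}\sum_i\zeta_i\le\mu^2$ will do. If they decay geometrically, then $Q_k=\mathcal O(\ln k)$ suffices (Appendix B).

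**Theoretical comparisons.** The bound (10) matches the $\mathcal O(1/K)$ rate of methods that use Hessian-vector products (Ji et al., 2022). The logarithmic schedule lowers the number of LL gradients used by $\mathcal B$ from order $K^2$ to order $K\ln K$.

## 4 Toy examples

In both examples $m=n=1$, so (3) reads $H_+=s/g$. Assumptions 3.1–3.3 hold, as do the original Lipschitz conditions in $x$. The iterates stay at $x_k=0$ although $\Phi'(0)\ne0$, so (9) fails for large $K$.

### 4.1 The printed warm-up radius

We use a four-cycle of the secant method; such cycles are well known (Garijo & Jarque, 2019). Let $b=\sqrt5-2$, so that $b^2+4b=1$. Choose a smooth odd function $h$, affine outside a bounded interval, with
$$h'>0,\qquad h'(0)=1,\qquad h(b)=2b,\qquad h(1)=1-b.$$
Take
$$f=\lambda\int_0^yh,\qquad F=\sin x\,\cos(\pi y/2),\qquad H_0=1/\lambda,\qquad P=0,\qquad (x_0,y_0)=(0,1).$$
Then $y^*\equiv0$, $\Phi(x)=\sin x$ and $H_0=A_k^{-1}$.

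For every $\lambda>0$, the BFGS iterates are $1,b,-1,-b,1,\dots$. Let $T$ be a large multiple of $4$ and $\alpha$ small, so that (5) holds. Then $y_k=1$ and $v_k=0$ for all $k$, under either output rule. Yet $\mu$ is proportional to $\lambda$, so the printed warm-up condition holds when $\lambda$ is small.

### 4.2 The last iterate with unrestricted probes

Let $p=(2-2\sin\frac12)^{-1}\approx0.96$, and take
$$f=y^2+\cos y-xy,\qquad F=\sin y-p\sin x,\qquad H_0=p,\qquad x_0=y_0=0.$$
Here $M=1$ and $\Phi'(0)=1-p$. At the origin, $A_k=d_k=1$ and (8) holds. Choose $T$ and $\alpha$ to satisfy (5).

For $k=0$ all updates are skipped, so $u_1=p$. For $k\ge1$, take $\tilde s_{Q_k-2}=\frac12$, and let the other probes have total length $\frac1{10}$. Then (7) holds with $\bar\xi=e^{0.6}<2$, and the last iterate again equals $p$. Hence $v_k=u_{k+1}-p=0$ for every $k$.

## 5 Conclusion

With a fixed reference Hessian, one potential inequality controls both subroutines of qNBO and yields its convergence rate. The secant equation extends the guarantee to the vector the algorithm actually returns, with the rate $\mathcal O(1/K)$.

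## References

R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26(3):727–739, 1989.

T. Chen, Y. Sun, and W. Yin. Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems. *NeurIPS*, 2021.

Y. Dong, J. Yang, W. Yao, and J. Zhang. Efficient curvature-aware hypergradient approximation for bilevel optimization. arXiv:2505.02101, 2025.

Y. Dong, J. Yang, W. Yao, and J. Zhang. Newton-based methods for bilevel optimization beyond lower-level strong convexity. arXiv:2610.26839, 2026.

S. Fang, Y.-J. Liu, W. Yao, C. Yu, and J. Zhang. qNBO: quasi-Newton meets bilevel optimization. *ICLR*, 2025. arXiv:2502.01076.

A. Garijo and X. Jarque. Global dynamics of the real secant method. *Nonlinearity*, 32(11):4557–4578, 2019.

S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

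K. Ji, M. Liu, Y. Liang, and L. Ying. Will bilevel optimizers benefit from loops. *NeurIPS*, 2022.

Q. Jin, R. Jiang, and A. Mokhtari. Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. *NeurIPS*, 2024. arXiv:2404.16731.

Q. Jin and A. Mokhtari. Non-asymptotic superlinear convergence of standard quasi-Newton methods. *Math. Program.*, 200:425–473, 2023.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Z. Ramzi, F. Mannel, S. Bai, J.-L. Starck, P. Ciuciu, and T. Moreau. SHINE: SHaring the INverse Estimate from the forward pass for bi-level optimization and implicit models. *ICLR*, 2022.

A. Rodomanov. Global complexity analysis of BFGS. arXiv:2404.15051, 2024.

A. Rodomanov and Y. Nesterov. New results on superlinear convergence of classical quasi-Newton methods. *J. Optim. Theory Appl.*, 188:744–769, 2021.

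A. Rodomanov and Y. Nesterov. Rates of superlinear convergence for classical quasi-Newton methods. *Math. Program.*, 194:159–190, 2022.

## Appendix A. Proof of the results in Section 3.2

Section A.1 treats the BFGS method and Section A.2 the outer loop. Sections A.3 and A.4 prove the two theorems and are independent of each other.

### A.1 Results on the BFGS method

**Notation.** We suppress $x_k$ and write $\nabla^2f(y)$ for the LL Hessian. For positive definite matrices, write
$$J\approx_\eta A\quad\text{if}\quad(1+\eta)^{-1}A\preceq J\preceq(1+\eta)A.$$
This relation is symmetric and is preserved by inversion. The factors $1+\eta$ multiply along a chain, and $J\approx_\eta I$ implies $\|J-I\|\le\eta$. By convexity of $1/(1+\eta)$, we may also average $J$ and $\eta$ together.

If $A=\nabla^2f(y)$, then

$$\nabla^2f(y+s)\approx_{M\|s\|_A}A,\tag{11}$$

because both matrices are at least $\mu I$ and their difference has norm at most $L_{f_{yy}}\|s\|\le\mu M\|s\|_A$.

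To *normalize at* $A$, multiply $y,s,u$ by $A^{1/2}$, multiply gradients and $d_k$ by $A^{-1/2}$, and replace $H$ by $A^{1/2}HA^{1/2}$. The BFGS iterations keep their form, and $A$ becomes $I$. On returning to the original coordinates:

- a ratio of squared lengths grows by a factor of at most $\kappa$;
- a bound $\|u-d_k\|\le\rho\|d_k\|$ gives $\|u-A^{-1}d_k\|\le\rho\,C_{F_y}/\mu$.

The function $\ell(\lambda)=\lambda-1-\ln\lambda=\int_1^\lambda\frac{t-1}{t}\,dt$ decreases on $(0,1]$, increases on $[1,\infty)$, and satisfies

$$\frac{(\lambda-1)^2}{2\max\{1,\lambda\}}\le\ell(\lambda)\le\frac{(\lambda-1)^2}{2\min\{1,\lambda\}}.\tag{12}$$

The potential is $\psi(B)=\operatorname{Tr}B-n-\ln\det B=\sum_j\ell(\lambda_j(B))\ge0$. We write $B=H^{-1}$ and use the textbook identities for (3) (see Byrd & Nocedal, 1989):

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{gg^T}{g^Ts},\qquad \det B_+=\frac{g^Ts}{s^TBs}\det B.\tag{13}$$

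**Lemma A.1 (potential inequality).** *Apply (3) to pairs $(s_i,J_is_i)$ with $J_i\approx_{\eta_i}I$. Put*
$$\nu_i=\frac{\|B_is_i-s_i\|}{\max\{\|s_i\|,\|B_is_i\|\}},$$
*with $\nu_i=0$ if $s_i=0$. Then for every $t$,*
$$\psi(B_t)+\frac12\sum_{i<t}\nu_i^2\le\psi(B_0)+\sum_{i<t}\frac{\eta_i^2}{1+\eta_i}.$$

*Proof.* Consider one update, scaled so that $\|s\|=1$. For a vector $w$ with $a=w^Ts>0$, put $D(w)=\|w\|^2/a-1-\ln a$. By (13),
$$\psi(B_+)-\psi(B)=D(Js)-D(Bs).$$
Splitting $w$ along $s$ and $s^\perp$ and using (12), we get
$$D(w)=\ell(a)+\frac{\|w-as\|^2}{a}\ge\frac{\|w-s\|^2}{2\max\{1,a\}}.$$
Since $a\le\|w\|$, this gives $D(Bs)\ge\nu^2/2$.

Next let $q=1+\eta$ and $a=s^TJs$. As in the proof of Kantorovich's inequality, $(qI-J)(J-q^{-1}I)\succeq0$ gives $\|Js\|^2\le(q+q^{-1})a-1$. Hence
$$D(Js)\le q+q^{-1}-2-\ell(1/a)\le\frac{\eta^2}{1+\eta}.$$
Now sum over the updates. ∎

**Lemma A.2 (secant recursion).** *If $u_i=H_id$ and $\tilde g_i=J_i\tilde s_i$ in subroutine $\mathcal B$, then*
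$$u_{i+1}-d=(I-H_{i+1})(u_i-d)+H_{i+1}(I-J_i)u_i.$$

*Proof.* The secant equation gives $H_{i+1}J_iu_i=u_i$. Substitute this into the right-hand side. ∎

**Lemma A.3 (local convergence).** *Under Assumption 3.2 and (8), subroutine $\mathcal A$ satisfies*
$$\|y_{k+1}-y_k^*\|^2\le\kappa T^{-T}\|y_{k,0}-y_k^*\|^2,\qquad H_0\approx_{0.18}\hat A_k^{-1},\qquad H_T\approx_1\hat A_k^{-1}.$$

*Proof.* Normalize at $A_k$. Put $z_t=y_{k,t}-y_k^*$ and $\sigma_t=2^{-t}/50$. By (8) and (12), $\psi(B_0)\le\frac7{12}\cdot\frac1{49}=\frac1{84}$.

We show by induction that $M\|z_t\|\le\sigma_t$. This holds for $t=0$. Suppose it holds up to $t$. For $j<t$, let $J_j$ be the mean Hessian along step $j$. Then $g_j=J_js_j$, and $J_j\approx_{\sigma_j}I$ by (11). Since $\sum_j\sigma_j^2\le\frac1{1875}$, Lemma A.1 gives

$$\psi(B_t)+\frac12\sum_{j<t}\nu_j^2\le\frac1{84}+\frac1{1875}<\frac1{60}.\tag{14}$$

By (12), $\ell\ge\frac1{60}$ at $\frac45$ and at $\frac65$. Thus $\|B_t-I\|\le\frac15$, and so $\nu_t\le\frac15$.

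The gradient at $y_{k,t}$ is $G_tz_t$ for a mean Hessian $G_t\approx_{\sigma_t}I$. Hence $B_ts_t=-G_tz_t$, and both $\|B_ts_t\|$ and $\|s_t\|$ are at most $2\|z_t\|$. From $z_{t+1}=(I-G_t)z_t+(s_t-B_ts_t)$ we obtain

$$\|z_{t+1}\|\le(\sigma_t+2\nu_t)\|z_t\|\le\tfrac12\|z_t\|,\tag{15}$$

which closes the induction.

By (14), $\sum_{t<T}(\sigma_t+2\nu_t)^2\le\frac2{1875}+\frac8{30}<1$. Multiplying the first inequalities in (15) and applying AM–GM gives $\|z_T\|^2\le T^{-T}\|z_0\|^2$. This is the first claim.

The other two claims follow from $H_0\approx_{1/6}I$, $H_T\approx_{1/4}I$ and $\hat A_k\approx_{0.01}I$. The last relation is (11) with $\sigma_T\le0.01$. ∎

### A.2 Proof outline and the outer loop

Each theorem is proved in three steps. Steps 1 and 2 establish, for $k<K$ and suitable numbers $e_k$, the two bounds

$$\|y_{k+1}-y_k^*\|^2\le\theta\|y_k-y_k^*\|^2,\qquad \|u_{k+1}-\hat A_k^{-1}d_k\|\le e_kC_{F_y}/\mu.\tag{16}$$

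Step 3 inserts them into the following lemma.

**Lemma A.5.** *With the constants of either theorem, (5) and (16) imply*
$$\sum_{k<K}\|\nabla\Phi(x_k)\|^2\le\frac{2\Delta}\alpha+\frac{2\delta_0}{1-\tau}+2L_y^2C_{F_y}^2\sum_{k<K}e_k^2.$$

*Proof.* Changing one factor of (2) at a time shows that $\bar\nabla F$ is Lipschitz in $y$ with constant
$$C=L_{F_x}+\frac{L_{f_{xy}}C_{F_y}}\mu+\frac{M_{f_{xy}}L_{F_y}}\mu+\frac{M_{f_{xy}}C_{F_y}L_{f_{yy}}}{\mu^2}.$$
In the quadratic case $L_{f_{xy}}=L_{f_{yy}}=0$. In both cases Cauchy–Schwarz gives $C^2\le3c$. With $R_k=6c\|y_{k+1}-y_k^*\|^2$, it follows that

$$\|v_k-\nabla\Phi(x_k)\|^2\le R_k+2L_y^2C_{F_y}^2e_k^2.\tag{17}$$

The Jacobian of $y^*$ is $-[\nabla^2_{yy}f]^{-1}\nabla^2_{xy}f$, so $\|y_k^*-y_{k-1}^*\|\le L_y\alpha\|v_{k-1}\|$. By (16) and Young's inequality,
$$R_0\le2\delta_0,\qquad R_k\le\tau R_{k-1}+\omega\alpha^2\|v_{k-1}\|^2.$$
Condition (5) gives $\omega\alpha^2\le(1-\tau)/2$, so summing yields

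$$\sum_{k<K}R_k\le\frac{2\delta_0}{1-\tau}+\frac12\sum_{k<K}\|v_k\|^2.\tag{18}$$

Finally, smoothness of $\Phi$ and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
$$\|\nabla\Phi(x_k)\|^2+(1-\alpha L_\Phi)\|v_k\|^2\le\frac2\alpha\big(\Phi(x_k)-\Phi(x_{k+1})\big)+\|v_k-\nabla\Phi(x_k)\|^2.$$
Sum over $k$ and use (17) and (18). The terms $\|v_k\|^2$ are absorbed on the left because $1-\alpha L_\Phi\ge\frac34$. ∎

An exact gradient step from $x_0$ shows that $\|\nabla\Phi(x_0)\|^2\le2\Delta/\alpha$. Both theorems therefore hold for $K=1$, and we assume $K\ge2$ below.

For the warm-up, $\|I-\beta J\|\le1-\beta\mu$ whenever $\mu I\preceq J\preceq LI$. Applying this to mean Hessians gives

$$\|y_{k,0}-y_k^*\|\le(1-\beta\mu)^P\|y_k-y_k^*\|.\tag{19}$$

### A.3 Proof of Theorem 3.4

Normalize at $A$, so that every pair has $g=s$. For $\|s\|=1$, (3) becomes $H_+=\Pi H\Pi+ss^T$ with $\Pi=I-ss^T$. The initial bounds $\kappa^{-1}I\preceq H\preceq I$ therefore persist in both subroutines.

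**Step 1: the LL error.** The gradient at $y_{k,t}$ is $z_t=y_{k,t}-y_k^*$, which we may assume is nonzero. Consider one step, scaled so that $\|s\|=1$, and write $Bs=as+b$ with $b\perp s$. Then
$$z=-Bs,\qquad z^THz=a\ge1,\qquad z_+=(1-a)s-b.$$
Since $b^THb=a^2s^THs-a\le a(a-1)$,
$$z_+^TH_+z_+=(a-1)^2+b^THb\le2(a-1)\,z^THz.$$

By (13), $\prod_{t<T}a_t=\det B_0/\det B_T\le\kappa^n$. Adding the AM–GM inequalities for the numbers $1/a_t$ and for the numbers $1-1/a_t$ gives
$$\prod_{t<T}(a_t-1)^{1/T}\le\prod_{t<T}a_t^{1/T}-1\le\kappa^{n/T}-1\le\frac{2n\ln\kappa}T.$$
The last inequality holds because $\tau<1$ forces $T>t_b$. Thus $\|z_T\|^2\le\kappa(t_b/T)^T\|z_0\|^2$. Undoing the normalization and using (19) gives the first bound in (16).

**Step 2: the error of $u$.** Every matrix $H$ satisfies $\|I-H\|\le1-1/\kappa$. Lemma A.2 with $J_i=I$ gives the second bound in (16) with $e_k=(1-1/\kappa)^{k+1}$. This includes $k=0$, and the best iterate is no worse than the last.

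**Step 3: combining the bounds.** We have $\sum_ke_k^2\le\kappa\le9n\kappa\ln K$. Lemma A.5 with $L_y=1/\mu$ gives (6). ∎

### A.4 Proof of Theorem 3.6

**Step 1: the LL error.** Lemma A.3 and (19) give the first bound in (16), since $(1-\beta\mu)^{2P}\le(1-\beta\mu)^P$.

**Step 2: the error of $u$.** For $k=0$, the relation $H_T\approx_1\hat A_0^{-1}$ allows $e_0=1$.

For $k\ge1$, normalize at $\hat A_k$ and drop the index $k$. We may assume $d\ne0$. Put
$$\rho_i=\|u_i-d\|/\|d\|,\qquad \eta_i=M\|\tilde s_i\|/2.$$
Averaging (11) along a probe gives $\tilde g_i=J_i\tilde s_i$ with $J_i\approx_{\eta_i}I$. By (7), $\sum_i\eta_i\le\frac12\ln\bar\xi$. By Lemma A.3, $H_0\approx_{0.18}I$.

*Case (a).* Let $\rho=\min_i\rho_i\le\rho_0\le0.18$. Since $\tilde s_i=\zeta_iu_i$ and $B_i\tilde s_i=\zeta_id$,
$$\nu_i=\frac{\|u_i-d\|}{\max\{\|u_i\|,\|d\|\}}\ge\frac{\rho_i}{1+\rho_i}\ge\frac\rho{1.18}.$$
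By (12), $\psi(B_0)\le n/2$. Lemma A.1 therefore gives
$$Q\rho^2\le1.18^2(n+\ln\bar\xi)\le2n\bar\xi\le n/\tilde\xi.$$
In the original coordinates, the best iterate is at least as accurate as the iterate attaining $\rho$. So we may take $e_k^2=n/(\tilde\xi(k+1))$.

*Case (b).* Now $\sum_i\eta_i<0.35$. Let $H_i'$ be generated by the same pairs, starting from $H_0'=I$. Lemma A.1 gives
$$\psi(B_i')\le\frac{0.35^2}{1.35}<0.091<\min\{\ell(5/8),\ell(8/5)\},$$
so $H_i'\approx_{0.6}I$.

For $q\ge1$, the update (3) preserves each of the inequalities $H\preceq qH'$ and $H'\preceq qH$. Hence $H_i\approx_{0.18}H_i'$. Since $1.18\cdot1.6<1.9$, we get $H_i\approx_{0.9}I$. In particular $\rho_i\le1$ and $\frac12\|d\|\le\|u_i\|\le2\|d\|$, and Lemma A.2 gives

$$\rho_{i+1}\le0.9\rho_i+4\eta_i.\tag{20}$$

The stepsizes are nonincreasing, so $\eta_i\le4\eta_j$ for $j\le i$. Summing over $j$ gives $\eta_i\le1.4/(i+1)$.

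It follows that $\rho_i\le70/(i+1)$. For $i\le69$ this holds because $\rho_i\le1$. For $i\ge69$, (20) gives the induction step $\rho_{i+1}\le69/(i+1)\le70/(i+2)$. So we may take $e_k=\min\{1,70/(k+1)\}$.

**Step 3: combining the bounds.** In case (a),
$$\sum_{k<K}e_k^2\le1+\frac n{\tilde\xi}\ln K.$$
In case (b),
$$\sum_{k<K}e_k^2\le\min\{K,140\}\le36\ln K,$$
where by concavity the last inequality need only be checked at $K=2$ and $K=140$.

Since $1/\tilde\xi\ge4$, both sums are at most $9n\kappa\ln K/\tilde\xi$. Lemma A.5 now gives (9), and in case (b) it also gives (10). ∎

*Remark A.4.* Lemma A.3 uses (11) only at the base point $y_k^*$ and inside the initial ellipsoid. If $f(x_k,\cdot)$ is standard self-concordant and $r=\|s\|_{A_k}<1$, then
$$(1-r)^2A_k\preceq\nabla^2f(y_k^*+s)\preceq(1-r)^{-2}A_k$$
(Nesterov, 2004, Theorem 4.1.6). For $r\le1/300$, this gives (11) with $6$ in place of $M$. For such $f$, the first condition in (8) may therefore be replaced by $\|y_{k,0}-y_k^*\|_{A_k}\le1/300$.

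## Appendix B. Complexity and theoretical discussion

**Corollary B.1.** *In the setting of Theorem 3.6, let $\bar\zeta>0$ satisfy $3L_{f_{yy}}C_{F_y}\bar\zeta\le\mu^2$.*

1. *If $\sum_i\zeta_i\le\bar\zeta$ in each call, then (7) holds with $\bar\xi=2$.*
2. *If $\zeta_i=2^{-i-1}\bar\zeta$, then (10) holds for the last iterate with the shorter schedule $Q_k=1+\lceil10\ln(k+1)\rceil$. The first $K$ iterations then use $\mathcal O(K(P+T+\ln K))$ LL gradients and $K$ Jacobian-vector products.*

*Proof.* Normalize at $\hat A_k$, so that $\|d\|\le C_{F_y}/\sqrt\mu$. The bound $\|u_i\|\le2\|d\|$ in case (b) uses only the probes before index $i$. By induction on $i$, therefore, $\eta_i\le\zeta_i/(3\bar\zeta)$ and $2\sum_{j\le i}\eta_j\le\frac23<\ln2$. This proves the first claim.

For the second, $4\eta_i\le\frac23\,2^{-i}$. By (20), the quantity $\rho_i+\frac53\,2^{-i}$ contracts by the factor $0.9$ at each step, so $\rho_i\le2(0.9)^i$. Since $0.9^{10}<e^{-1}$, we may take $e_k=2/(k+1)$. Then $\sum_ke_k^2<7$, and Lemma A.5 gives (10). ∎
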